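# Higher-Order Fritz John Conditions with Common Multipliers for Smoothly Perturbed Concave Set-Valued Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study local weak maximal solutions of set-valued problems whose objective and constraint maps are sums of a cone-concave map and a smooth map. The multiplier in an $m^{th}$-order Fritz John condition is usually chosen after $m-1$ directions have been fixed. We show that $\lfloor m/2\rfloor$ directions suffice if both cones have interior points or the image spaces are finite dimensional. If the image spaces have total dimension $k<\infty$ and $\lfloor m/3\rfloor\le r<\lfloor m/2\rfloor$, then $r$ directions suffice, with a restriction on the next $n=m-2r-1$. These must vary along a subspace of codimension at most $2kn-1$ among the variations that leave the concave parts and the set constraint invariant. Examples show that neither threshold can be lowered in general and that the order $kn$ is optimal.

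**Keywords:** Set-valued map, $m^{th}$-order adjacent derivative, Fritz John multiplier, index of a quadratic form, abnormal problem.

## 1 Introduction

Multiplier rules are a basic tool in vector and set-valued optimization. In Ref. 1, Corley obtained first-order Fritz John conditions for set-valued maps. In Ref. 2, Li, Teo and Yang used the higher-order derivatives of Aubin and Frankowska (Ref. 3) to obtain conditions of every order $m$. Their main necessary condition, Theorem 6.1, assumes cone-concave maps and cones with nonempty interior. It provides a multiplier once $m-1$ directions, with image components in the cones, have been fixed.

Much work has been done without concavity. In Ref. 4, Ben-Tal and Zowe gave second-order rules whose multipliers depend on the direction. In Ref. 5, Kawasaki identified the additional term known as the envelope-like effect. In Refs. 6-7, Khanh and Tung, and then Tung, obtained higher-order Karush-Kuhn-Tucker rules for nonsmooth problems under regularity assumptions. In Ref. 8, Penot studied conditions based on higher-order tangent sets. The multipliers in these rules are allowed to depend on the directions of lower order. With degenerate equality constraints and no regularity assumption, such freedom can make a rule hold trivially.

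At the second order there is a remedy. In Ref. 9, Arutyunov showed that a smooth problem with finitely many constraints has one multiplier that works on a whole subspace. The codimension of this subspace is at most the number of constraints. See Ref. 10 for a survey and Ref. 11, Chapter 20, for the related index theory of Agrachev and Sarychev. In Refs. 12-13, Boarotto, Monti, Palmurella and Socionovo proved open mapping theorems of higher order under corank or regularity hypotheses.

In this paper we determine, for every $m$, how many directions the multiplier must depend on. The maps are sums of a cone-concave map and a smooth map. This class contains the problems of Theorem 6.1 in Ref. 2 and all smooth vector problems with cone constraints.

Suppose that the image spaces have total dimension $k<\infty$. Fix the first $r$ directions and put $n=\max\{0,m-2r-1\}$. Let $c(m,r,k)$ be the codimension that must be given up in the next $n$ directions to obtain a common multiplier, all later directions being free. Section 6 gives the precise definition. We prove the following.

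| Number of fixed directions | Codimension |
|---|---|
| $r\ge\lfloor m/2\rfloor$ | $c=0$ |
| $\lfloor m/3\rfloor\le r<\lfloor m/2\rfloor$ | $\frac n2\left(\lfloor k/2\rfloor+1-\lceil\sqrt k\,\rceil\right)\le c\le 2kn-1$ |
| $r<\lfloor m/3\rfloor$, $k\ge2$ | $c=\infty$ |

No constraint qualification is used, equality constraints are allowed, and the envelope term is included. The first line also holds in arbitrary normed spaces when both cones have interior points, and in that form it contains Theorem 6.1 of Ref. 2. For $m=2$, the proof of the second line recovers Arutyunov's bound. To our knowledge, the two thresholds and the codimension estimates for general $m$ are new. Our hypotheses differ from those of Refs. 6-7, and we do not claim to cover the nonsmooth maps treated there.

Section 2 states the problem. Section 3 proves an alternative theorem for quadratic maps. Section 4 reduces the $m^{th}$-order derivative to a quadratic map and a convex set. Section 5 contains the optimality conditions, and Section 6 shows their sharpness.

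## 2 Set-Valued Optimization Problem and Preliminaries

Let $X,Y,Z$ be real normed spaces and let $E\subset X$ be convex. Let $S\subset Y$ and $D\subset Z$ be convex cones containing the origins, with $\mathrm{int}S\ne\emptyset$. Put $W=Y\times Z$, and denote the nonnegative dual cones by $S^+$ and $D^+$. For $F:X\to2^Y$ and $G:X\to2^Z$, consider
$$\max_{x\in E}F(x)\quad\text{s.t.}\quad G(x)\cap D\ne\emptyset. \tag{1}$$

**Definition 2.1.** A feasible point $x_0$ is a local weak maximal solution of (1) at $y_0\in F(x_0)$ if $(F(x)-y_0)\cap\mathrm{int}S=\emptyset$ for every feasible $x$ near $x_0$.

**Definition 2.2.** A map $F_0$ is $S$-concave on $E$ if $\{(x,y)\mid x\in E,\ y\in F_0(x)-S\}$ is convex.

**Definition 2.3** (Refs. 2-3). The adjacent set $T_K^{\flat(m)}(x,v_1,\dots,v_{m-1})$ consists of the limits, as $h\to0^+$, of functions $a(h)$ such that
$$x+hv_1+\dots+h^{m-1}v_{m-1}+h^ma(h)\in K\quad\text{for all small }h>0.$$
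The derivative $D^{\flat(m)}_{S\times D}(F_E,G_E)$ is the map whose graph is the corresponding adjacent set of
$$\{(x,y,z)\mid x\in E,\ y\in F(x)-S,\ z\in G(x)-D\}.$$

Fix $m\ge1$, a feasible point $x_0$ and $y_0\in F(x_0)$. We assume the following throughout.

**(A)** $F=f+F_0$ and $G=g+G_0$, where $F_0$ is $S$-concave and $G_0$ is $D$-concave on $E$. The single-valued map $\varphi=(f,g)$ is continuous near $x_0$, and
$$\varphi(x)=P(x-x_0)+o(\|x-x_0\|^m)$$
for a continuous polynomial $P$ of degree at most $m$.

We also fix a linear subspace $L\subset X$ such that $E+L=E$ and $F_0,G_0$ are invariant under translation by $L$. One may always take $L=\{0\}$. If $E=X$ and $F_0,G_0$ are constant, as in a smooth problem, one may take $L=X$.

After translating and moving constants into $F_0,G_0$, we may assume that $x_0=0$ and $\varphi(0)=0$. Put $A=\varphi'(0)$ and
$$H_0(x)=(F_0(x)-y_0-S)\times(G_0(x)-D),\qquad H(x)=\varphi(x)+H_0(x),$$
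with $H_0(x)=\emptyset$ for $x\notin E$. The graph of $H_0$ is convex, and $0\in H_0(0)$. If $x_0$ is a local weak maximal solution at $y_0$, then
$$H(x)\cap(\mathrm{int}S\times D)=\emptyset\quad\text{for all }x\text{ near }0. \tag{2}$$

**Definition 2.4.** A Fritz John multiplier is a nonzero $\Lambda=(\lambda,\mu)\in W^*$ such that $\Lambda(Ax+c)\le0$ for all $x\in E$ and $c\in H_0(x)$.

For $z_0\in G(x_0)\cap D$ we have $(0,z_0)-S\times D\subset H_0(0)$. Hence every Fritz John multiplier satisfies
$$\lambda\in S^+,\qquad \mu\in D^+,\qquad \mu(z_0)=0.$$

**Definition 2.5.** We say that $(\lambda,\mu)$ satisfies the $m^{th}$-order rule at $u=(u_1,\dots,u_m)\in X^m$ if
$$\lambda(y)+\mu(z)\le\lambda(y')+\mu(z') \tag{3}$$
for all $z_0\in G(x_0)\cap D$, all $(v_i,w_i)\in W$, and all
$$(y,z)\in D^{\flat(m)}_{S\times D}(F_E,G_E)(x_0,y_0,z_0,u_1,v_1,w_1,\dots,u_{m-1},v_{m-1},w_{m-1})(u_m),$$
$$y'\in T_S^{\flat(m)}(0,v_1,\dots,v_{m-1}),\qquad z'\in T_D^{\flat(m)}(z_0,w_1,\dots,w_{m-1}).$$

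The right side of (3) is the envelope term. If $v_i\in S$ and $w_i\in D$ for all $i$, one may take $y'=0$ and $z'=0$. Then (3) becomes the inequality of Ref. 2.

**Definition 2.6.** For $0\le r\le m-1$, put
$$n=\max\{0,m-2r-1\},\qquad s=r+n+1=\max\{r+1,m-r\}.$$
Given $\bar u_1,\dots,\bar u_{s-1}\in X$ and a subspace $\Pi\subset L^n$, define
$$J(\Pi)=\{u\in X^m\mid u_j=\bar u_j\ \text{for } j\le r,\quad (u_j-\bar u_j)_{r<j<s}\in\Pi\}.$$

The directions $u_s,\dots,u_m$ are unrestricted. If $r\ge\lfloor m/2\rfloor$, then $n=0$ and only $u_1,\dots,u_r$ are prescribed.

## 3 An Alternative Theorem for Quadratic Maps

In this section we compare a quadratic map with a convex set. The set need not be closed or have interior points. This generality is needed for the sets that arise in Section 4. We write $q(\cdot,\cdot)$ for the symmetric bilinear map associated with a quadratic map $q$, and $\mathcal H^j$ for Hausdorff measure.

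**Theorem 3.1.** Let $M$ be a Euclidean space of dimension $d$. Let $W_0\subsetneq W\subset M$ be subspaces, with $d_0=\dim W_0$. Let $\Omega\subset M$ be convex, with $\Omega+W_0=\Omega$. Let $q:V\to M$ be a continuous quadratic map on a normed space. Then at least one of the following holds.

(a) There are a closed subspace $\Pi\subset V$ of codimension at most $d-d_0-1$ and a nonzero $\Lambda\in W^*$ such that
$$\xi\in\Pi,\quad b\in W,\quad q(\xi)-b\in\Omega\quad\Longrightarrow\quad\Lambda(b)\le0.$$

(b) There are a subspace $M'\supset W$, finitely many $p_i\in\Omega\cap M'$, and a finite-dimensional subspace $V_1\subset V$ with $q(V_1)\subset M'$, with the following property. On the closed unit ball of $M'$ there are a continuous map $\xi(\theta)\in V_1$ and continuous weights $\alpha_i(\theta)\ge0$, $\sum_i\alpha_i(\theta)=1$, such that
$$\Big\langle\theta,\ q(\xi(\theta))-\sum_i\alpha_i(\theta)p_i\Big\rangle>0\quad\text{whenever }|\theta|=1.$$

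**Proof.** Suppose that (a) fails. Call $\xi$ *critical* if $q(\xi)\in\Omega+W$. Call a triple of subspaces $(\Pi,N,M')$ *admissible* if:

- $\Pi\subset V$ is closed, and $N\subset\Pi$ contains every critical point of $\Pi$;
- $W\cup q(N)\subset M'\subset M$;
- $\operatorname{codim}\Pi+\dim M'\le d$.

The triple $(V,V,M)$ is admissible. Fix an admissible triple for which $d'=\dim M'$ is least, and put $\nu=d'-d_0\ge1$.

We have $\operatorname{codim}\Pi\le d-d_0-1$. Since (a) fails, $\Pi$ contains a critical point, and so $\Omega'=\Omega\cap M'$ is nonempty. Let $\mathbb S$ be the unit sphere of $M'$, and put
$$\Sigma=\{\theta\in\mathbb S\mid\langle\theta,p\rangle\ge0\ \text{for all }p\in\Omega'\}.$$
This set is compact. It is orthogonal to $W_0$, because $\Omega'+W_0=\Omega'$.

Write $q_\theta=\langle\theta,q\rangle$. Let $\operatorname{ind}\theta$ be the supremum of the dimensions of the subspaces of $N$ on which $q_\theta$ is positive definite. This function is lower semicontinuous. Put $\Sigma_j=\{\theta\in\Sigma\mid\operatorname{ind}\theta=j\}$ for $0\le j<\nu$, and $\Sigma_\nu=\{\theta\in\Sigma\mid\operatorname{ind}\theta\ge\nu\}$.

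*Step 1: forms of small index.* Let $\theta\in\Sigma_j$ with $j<\nu$. Choose a $j$-dimensional subspace $U\subset N$ on which $q_\theta$ is positive definite, and set
$$\Pi_\theta=\{\xi\in\Pi\mid q_\theta(\xi,U)=0\},\qquad N_\theta=\{\xi\in N\cap\Pi_\theta\mid q_\theta(\xi)=0\}.$$
By the maximality of $U$, we have $q_\theta\le0$ on $N\cap\Pi_\theta$. Hence $N_\theta$ is a subspace. Moreover,
$$\operatorname{codim}\Pi_\theta\le d-d'+j\le d-d_0-1.$$

Suppose that $\xi\in\Pi_\theta$, $b\in W$ and $q(\xi)-b\in\Omega$. Then $\xi\in N$ and $q(\xi)-b\in\Omega'$, so
$$\langle\theta,b\rangle\le q_\theta(\xi)\le0.$$
Since (a) fails, $\theta$ is orthogonal to $W$. The same inequalities then show that every critical point of $\Pi_\theta$ lies in $N_\theta$.

The space $M_\theta=W+\operatorname{span}q(N_\theta)$ lies in $M'$ and is orthogonal to $\theta$. By the minimality of $d'$, the triple $(\Pi_\theta,N_\theta,M_\theta)$ is not admissible. Only the dimension inequality can fail, and therefore
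$$\dim M_\theta\ge d'-j+1. \tag{4}$$
In particular, $\Sigma_0=\emptyset$.

*Step 2: $\mathcal H^j(\Sigma_j)=0$ for $1\le j\le\nu$.* For $j=\nu$ this holds because $\Sigma$ lies in a sphere of dimension $\nu-1$.

Let $j<\nu$ and $\theta\in\Sigma_j$, with $U$ as in Step 1, and let $0\ne\xi\in N_\theta$. For $\theta'\in\Sigma_j$ near $\theta$, the form $q_{\theta'}$ is uniformly positive definite on $U$. It is not positive definite on $U\oplus\mathbb R\xi$. Its mixed terms between $U$ and $\xi$ are $O(|\theta'-\theta|)$. Taking the Schur complement gives
$$\langle\theta'-\theta,q(\xi)\rangle=q_{\theta'}(\xi)\le O(|\theta'-\theta|^2).$$
Also, $\theta'-\theta$ is orthogonal to $W$ by Step 1. Thus (4) provides $d'-j+1$ linearly independent vectors $a_i\in M'$ such that
$$\langle\theta'-\theta,a_i\rangle\le O(|\theta'-\theta|^2)\quad\text{as }\theta'\to\theta\text{ in }\Sigma_j.$$

Approximate the $a_i$ by independent vectors $\tilde a_i$ from a fixed countable dense subset of $M'$. For a close enough approximation, there are rational $\varepsilon,\delta>0$ such that
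$$\max_i|\langle y,\tilde a_i\rangle|\ge2\varepsilon|y|\quad\text{for }y\in\operatorname{span}\{\tilde a_i\},$$
$$\langle\theta'-\theta,\tilde a_i\rangle\le\varepsilon|\theta'-\theta|\quad\text{for }\theta'\in\Sigma_j,\ |\theta'-\theta|<\delta.$$

Split $\Sigma_j$ into countably many pieces, each having common data $(\tilde a_i),\varepsilon,\delta$ and diameter less than $\delta$. For $\theta,\theta'$ in one piece, the last inequality applies in both orders. Hence the projection of $\theta'-\theta$ onto $\operatorname{span}\{\tilde a_i\}$ has norm at most $|\theta'-\theta|/2$. The projection onto the orthogonal complement in $M'$ is therefore bi-Lipschitz on the piece. This complement has dimension $j-1$, so each piece is $\mathcal H^j$-null.

*Step 3: a positive section.* Consider Lipschitz maps $\xi:\mathbb S\to N$ with values in a finite-dimensional subspace. Call such a map *positive* on a set if $q_\theta(\xi(\theta))>0$ there.

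We claim the following. Let $\xi$ be positive on a compact set $K_0$, and let $K_1\subset\Sigma_j$ be compact, $1\le j\le\nu$. Then some map is positive on $K_0\cup K_1$.

We may split $K_1$ into finitely many compact pieces and treat them one after another. So assume that $K_1$ lies in an open set $O\subset\mathbb S$, and that $q_\theta$ is positive definite on a fixed $j$-dimensional subspace $U\subset N$ for all $\theta\in\operatorname{cl}O$. Let $\pi_\theta:N\to U$ be the $q_\theta$-orthogonal projection.

The map $\theta\mapsto\pi_\theta\xi(\theta)$ is Lipschitz on $\operatorname{cl}O$. By Step 2, it sends $K_1$ onto a Lebesgue null subset of $U$. After adding a suitable small constant vector of $U$ to $\xi$, we therefore have $\pi_\theta\xi(\theta)\ne0$ on $K_1$, and $\xi$ is still positive on $K_0$.

Take a Lipschitz function $\chi\ge0$ that is supported in $O$ and equals $1$ on $K_1$. For $R>0$, put $\tilde\xi=\xi+R\chi\,\pi_\theta\xi$. Then
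$$q_\theta(\tilde\xi)=q_\theta(\xi)+\big((1+R\chi)^2-1\big)\,q_\theta(\pi_\theta\xi).$$
The added term is nonnegative, and for large $R$ the sum is positive on $K_1$. This proves the claim.

The sets $\Sigma^j=\Sigma_0\cup\dots\cup\Sigma_j$ are compact, and $\Sigma^0=\emptyset$. Suppose that $\xi$ is positive on $\Sigma^{j-1}$, and choose $\delta>0$ with $q_\theta(\xi(\theta))>\delta$ there. Apply the claim to
$$K_0=\{\theta\in\Sigma^j\mid q_\theta(\xi(\theta))\ge\delta\},\qquad K_1=\{\theta\in\Sigma^j\mid q_\theta(\xi(\theta))\le\delta\}.$$
This gives a map that is positive on $\Sigma^j$. By induction, some map $\xi$ is positive on $\Sigma^\nu=\Sigma$, and hence on an open set $O\supset\Sigma$.

*Step 4: conclusion.* Choose a continuous $\chi:\mathbb S\to[0,1]$ that vanishes outside $O$ and equals $1$ on an open set $O_1\supset\Sigma$. By compactness, there is a finite nonempty family $p_i\in\Omega'$ such that the sets $\{\theta\mid\langle\theta,p_i\rangle<0\}$ cover $\mathbb S\setminus O_1$.

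Take $\alpha_i(\theta)$ proportional to $\varepsilon+\max\{0,-\langle\theta,p_i\rangle\}$. For small $\varepsilon>0$,
$$\Big\langle\theta,\sum_i\alpha_i(\theta)p_i\Big\rangle<0\quad\text{on }\mathbb S\setminus O_1.$$
The function $q_\theta(\chi\xi)$ is nonnegative on $\mathbb S$ and has a positive lower bound on $\operatorname{cl}O_1$. Thus the inequality in (b) holds with $R\chi\xi$ in place of $\xi$, for large $R$. Both maps take values in convex sets, so they extend continuously to the ball. $\square$

**Remark 3.1.** For $M=W$ and a cone $\Omega$, Theorem 3.1 is a form of the index theorem of Refs. 9 and 11. Stratifying the multipliers by their index is Agrachev's method; see Ref. 14. Passing to $N_\theta$ is a facial reduction in the spirit of Ref. 15, and the covering argument in Step 2 is the classical one for contingent cones (Ref. 16, Chapter IX). The additional point here is that $\Lambda$ must be nonzero on the prescribed subspace $W$. The minimal triple achieves this with a total codimension that is still less than $d$.

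## 4 Higher-Order Derivatives of Perturbed Concave Maps

For $u\in X^m$, let $\Gamma(u)$ be the set of $b\in W$ for which there are functions
$$x(h)=hu_1+\dots+h^mu_m+o(h^m),\qquad b(h)\to b,$$
such that $h^mb(h)\in H(x(h))$ for all small $h>0$.

**Proposition 4.1.** If $\Lambda\le0$ on $\Gamma(u)$, then $\Lambda$ satisfies the $m^{th}$-order rule at $u$. The converse holds if $0\in G(x_0)$.

**Proof.** Take $y,z,y',z'$ as in Definition 2.5. There are $x(h)\in E$ of the above form, $y(h)\to y$ and $y'(h)\to y'$ such that
$$y_0+\sum_{i<m}h^iv_i+h^my(h)\in F(x(h))-S,\qquad\sum_{i<m}h^iv_i+h^my'(h)\in S.$$
Subtracting gives $h^m(y(h)-y'(h))\in F(x(h))-y_0-S$. In the same way, along the same $x(h)$, we get $h^m(z(h)-z'(h))\in G(x(h))-D$. Hence $(y-y',z-z')\in\Gamma(u)$, which gives (3).

For the converse, take $z_0$, all $v_i,w_i$, and $y',z'$ equal to zero. The derivative in Definition 2.5 is then $\Gamma(u)$. $\square$

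**Proposition 4.2.** If $b\in\Gamma(u)$, $x\in E$, $c\in H_0(x)$ and $\kappa\ge0$, then
$$b+\kappa(Ax+c)\in\Gamma(u_1,\dots,u_{m-1},u_m+\kappa x).$$

**Proof.** Write $h^mb(h)=\varphi(x(h))+c(h)$ with $c(h)\in H_0(x(h))$. Then $c(h)=O(h)$. Put $\beta=\kappa h^m$ and
$$\tilde x(h)=(1-\beta)x(h)+\beta x=x(h)+\kappa h^mx+o(h^m).$$
By convexity, $(1-\beta)c(h)+\beta c\in H_0(\tilde x(h))$ for small $h$. By (A), $\varphi(\tilde x(h))=\varphi(x(h))+\beta Ax+o(h^m)$. Adding these relations proves the assertion. $\square$

For the rest of this section, fix $r$ with $\lfloor m/3\rfloor\le r\le m-1$, and fix $\bar u_1,\dots,\bar u_{s-1}$. With $t$ an indeterminate, put
$$\gamma(t)=\sum_{j=1}^{s-1}t^j\bar u_j,\qquad A(t)=P'(\gamma(t)),\qquad Q(t)=\tfrac12P''(\gamma(t)).$$
Identify $\xi\in L^n$ with the polynomial $\xi(t)=\sum_{r<j<s}t^j\xi_j$. A *tail* is an $X$-valued function of the form
$$\eta(h)=\sum_{j=s}^mh^ju_j+o(h^m).$$

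The numbers $r+1+s$, $2s$ and $3(r+1)$ all exceed $m$. Evaluating all functions at $h$, we obtain from Taylor's formula
$$\varphi(\gamma+\xi+\eta)=P(\gamma)+A(h)(\xi+\eta)+Q(h)(\xi,\xi)+o(h^m). \tag{5}$$
For $n=0$ this is the familiar linearization in the second half of the coefficients, which underlies Tougeron's implicit function theorem (Ref. 17).

We now define four objects.

- $V$ is the space of $\xi\in L^n$ such that $A(t)(\xi(t)+\zeta(t))=0$ for some polynomial $\zeta\in t^sL[t]$.
- $M$ is the space of polynomials $\sum_{j=\min\{2r+2,m\}}^{m}t^jp_j$ with $p_j\in W$. We identify $b\in W$ with $t^mb\in M$.
- $q:V\to M$ sends $\xi$ to $Q(t)(\xi(t),\xi(t))$, truncated after degree $m$.
- $\Omega$ is the set of $p\in M$ for which there are a tail $\eta$ and $c(h)\in H_0(\gamma(h)+\eta(h))$ such that
$$P(\gamma(h))+A(h)\eta(h)+c(h)+p(h)=o(h^m). \tag{6}$$

**Proposition 4.3.**

(i) $\Omega$ is convex, and $\Omega+A(L)=\Omega$.

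(ii) Let $\xi\in V$ and $b\in W$. Then $q(\xi)-b\in\Omega$ if and only if $b\in\Gamma(u)$ for some $u$ with $u_j=\bar u_j$ for $j\le r$ and $u_j=\bar u_j+\xi_j$ for $r<j<s$.

(iii) If $\dim W=k<\infty$, then $\dim M=k\max\{n,1\}$, and $V$ is closed and has codimension at most $kn$ in $L^n$.

**Proof.** (i) Tails form a vector space, the graph of $H_0$ is convex, and (6) is affine in $(\eta,c,p)$. Hence $\Omega$ is convex. For $\ell\in L$, replacing $\eta(h)$ by $\eta(h)-h^m\ell$ shows that $p+A\ell\in\Omega$ whenever $p\in\Omega$.

(ii) Let $\zeta$ correspond to $\xi$; it is a tail. The functions $x(h)$ that occur for the stated $u$ are exactly those of the form $\gamma+\xi+\zeta+\eta$ with $\eta$ a tail. Since $\xi$ and $\zeta$ take values in $L$, we have $H_0(x(h))=H_0(\gamma+\eta)$. By (5),
$$\varphi(\gamma+\xi+\zeta+\eta)=P(\gamma)+A(h)\eta+q(\xi)(h)+o(h^m). \tag{7}$$
Comparing this with (6) proves (ii).

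(iii) The formula for $\dim M$ is immediate. The set $I=\{A(t)\ell(t)\mid\ell\in L[t]\}$ is an $\mathbb R[t]$-submodule of $W[t]$, so it is free of rank at most $k$. Hence $t^{r+1}I/t^sI$ has real dimension at most $kn$. The space $V$ is the kernel of the map $\xi\mapsto A(t)\xi(t)$ into this quotient. It is closed because $A(t)\xi(t)$ depends continuously on $\xi$ and lies in a fixed finite-dimensional space of polynomials. $\square$

## 5 Optimality Conditions for Problem (1)

**Theorem 5.1.** Assume (A), and let $\dim(Y\times Z)=k<\infty$. Let $x_0$ be a local weak maximal solution of (1) at $y_0$. Let $\lfloor m/3\rfloor\le r\le m-1$ and $\bar u_1,\dots,\bar u_{s-1}\in X$. Then there are a closed subspace $\Pi\subset L^n$, with
$$\operatorname{codim}\Pi\le\max\{0,\,2kn-1\},$$
and one Fritz John multiplier $(\lambda,\mu)$ that satisfies the $m^{th}$-order rule at every $u\in J(\Pi)$.

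**Proof.** Give $M$ an inner product. Apply Theorem 3.1 to the objects $V,M,q,\Omega$ of Section 4, with $W_0=\{0\}$.

*Step 1: alternative (b) is impossible.* Suppose that it holds, and put
$$\Psi(\theta)=q(\xi(\theta))-\sum_i\alpha_i(\theta)p_i\in M'.$$
For each $p_i$, choose $\eta_i$ and $c_i$ as in (6). On the finite-dimensional space $V_1$, choose the polynomial $\zeta=\zeta_\xi$ in the definition of $V$ linearly in $\xi$. For $\theta$ in the unit ball of $M'$, define
$$x_h(\theta)=\gamma(h)+\xi(\theta)(h)+\zeta_{\xi(\theta)}(h)+\sum_i\alpha_i(\theta)\eta_i(h),\qquad c_h(\theta)=\sum_i\alpha_i(\theta)c_i(h).$$
Then $x_h(\theta)=O(h)$ uniformly in $\theta$. By convexity and invariance under $L$, we have $c_h(\theta)\in H_0(x_h(\theta))$. By (6) and (7),
$$\varphi(x_h(\theta))+c_h(\theta)=\Psi(\theta)(h)+h^m\varepsilon_h(\theta). \tag{8}$$
Here $\varepsilon_h(\theta)\in W$ is continuous in $\theta$. It tends to zero uniformly as $h\to0^+$, since there are finitely many $\eta_i$ and the $\xi(\theta)$ form a bounded subset of $V_1$.

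The function $\langle\theta,\Psi(\theta)\rangle$ has a positive minimum on the unit sphere. Fix $e\in\mathrm{int}S\times\{0\}$ whose norm in $M$ is less than this minimum. Since $W\subset M'$, the continuous map
$$\theta\mapsto\Psi(\theta)+\varepsilon_h(\theta)-e$$
takes values in $M'$. For small $h$, its inner product with $\theta$ is positive on the unit sphere. By Brouwer's theorem, it has a zero $\theta_h$.

Thus the polynomial $\Psi(\theta_h)$ equals $t^m(e-\varepsilon_h(\theta_h))$. Substituting this in (8) gives
$$h^me\in H(x_h(\theta_h)),$$
which contradicts (2).

*Step 2: a common functional.* Alternative (a) therefore holds. By Proposition 4.3(ii), there are $\Pi\subset V$ and $\Lambda\ne0$ such that $\Lambda\le0$ on
$$\mathcal B=\bigcup_{u\in J(\Pi)}\Gamma(u).$$
If $n\ge1$, Proposition 4.3(iii) shows that the codimension of $\Pi$ in $L^n$ is at most $kn+(kn-1)$. If $n=0$, it is zero.

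*Step 3: the first-order condition.* Suppose that $\mathcal B\ne\emptyset$. The direction $u_m$ is unrestricted in $J(\Pi)$. Letting $\kappa\to\infty$ in Proposition 4.2, we see that $\Lambda$ is a Fritz John multiplier.

In particular, a Fritz John multiplier exists. Indeed, (A) also holds with $m=1$, and in that case $0\in\mathcal B$. If $\mathcal B=\emptyset$ for the given $m$, replace $\Lambda$ by any Fritz John multiplier. In both cases, Proposition 4.1 completes the proof. $\square$

**Theorem 5.2.** Assume (A), and suppose that $\mathrm{int}D\ne\emptyset$ or $\dim(Y\times Z)<\infty$. Let $x_0$ be a local weak maximal solution of (1) at $y_0$, and put $r=\lfloor m/2\rfloor$. For any $\bar u_1,\dots,\bar u_r\in X$, there is one Fritz John multiplier that satisfies the $m^{th}$-order rule at every $u\in X^m$ with $u_j=\bar u_j$ for $j\le r$.

**Proof.** Here $n=0$, so the finite-dimensional case is contained in Theorem 5.1.

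Let $\mathrm{int}D\ne\emptyset$. By Proposition 4.3(i) and (ii), the set $\mathcal B$ equals $-\Omega$ and is convex. If $b\in\Gamma(u)$ belonged to $\mathrm{int}S\times\mathrm{int}D$, so would $h^mb(h)$ for small $h$, contrary to (2). Thus $\mathcal B$ is disjoint from this nonempty open convex cone. Separation gives $\Lambda\ne0$ with $\Lambda\le0$ on $\mathcal B$. Step 3 of the preceding proof now applies without change. $\square$

**Remark 5.1.** Taking $f=0$, $g=0$, $v_i\in S$ and $w_i\in D$ in Theorem 5.2 gives Theorem 6.1 of Ref. 2. In this concave case, every Fritz John multiplier is nonpositive on all the sets $H(x)$, so it satisfies the rule at every $u$. Dependence on the directions arises only when concavity is dropped.

**Remark 5.2.** Let $m=2$, $r=0$ and $\bar u_1=0$ in Theorem 5.1. Then $V=L\cap\ker A$ has codimension $\dim A(L)$ in $L$. A Fritz John multiplier annihilates $A(L)$, so $A(L)\ne W$. We may therefore use $W_0=A(L)$ in the proof, which improves the bound to $\operatorname{codim}\Pi\le k-1$.

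For $u_1\in\Pi$ we have $\frac12P''(0)(u_1,u_1)\in\Gamma(u_1,0)$. Hence $\Lambda P''(0)\le0$ on $\Pi$. For a smooth scalar problem with $k-1$ constraints, this is the index bound of Ref. 9.

The next example shows that a common multiplier gives a strictly stronger necessary condition.

**Example 5.1.** Let $X=E=\mathbb R^3$, $Y=Z=\mathbb R$, $S=\mathbb R_+$ and $D=\{0\}$. Put
$$F(x)=x_1x_2^2+[-1,0],\qquad G(x)=\{g(x)\},\qquad g(x)=x_1(x_2^2-x_3^2),$$
and take $x_0=0$, $y_0=0$. Since $\varphi'(0)=0$ and $\varphi''(0)=0$, the second-order index condition holds.

Fix any $m$ and $u_1,\dots,u_{m-1}$. The coefficient $g_m$ of $h^m$ in $g(\sum_j h^ju_j)$ does not depend on $u_m$, and $\Gamma(u)\subset\mathbb R\times\{g_m\}$. So one of the Fritz John multipliers $(0,\pm1)$ satisfies the rule for all $u_m$. Thus, if all $m-1$ directions are fixed first, no order excludes $x_0$.

Now take $m=5$, $\bar u_1=(1,1,1)$ and $\bar u_2=0$. Along $x(h)=(h,h,h+\beta h^3)$,
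$$x_1x_2^2=h^3,\qquad g=-2\beta h^5+O(h^7).$$
The corresponding sets $\Gamma(u)=\mathbb R\times\{-2\beta\}$ fill $\mathbb R^2$ as $\beta$ varies. By Proposition 4.1 and Theorem 5.2, $x_0$ is not a local weak maximal solution at $y_0$.

## 6 Sharpness of the Optimality Conditions

For $0\le r\le m-1$, let $c(m,r,k)$ be the least integer $c\ge0$ with the following property. For every problem satisfying (A) with $\dim(Y\times Z)=k$, every local weak maximal solution, and every choice of $L$ and of the $\bar u_j$, some Fritz John multiplier satisfies the $m^{th}$-order rule throughout $J(\Pi)$ for some $\Pi\subset L^n$ of codimension at most $c$. Put $c(m,r,k)=\infty$ if there is no such integer.

**Theorem 6.1.** Put $\rho=\lfloor k/2\rfloor+1-\lceil\sqrt k\,\rceil$.

(i) If $r\ge\lfloor m/2\rfloor$, then $c(m,r,k)=0$.

(ii) If $\lfloor m/3\rfloor\le r<\lfloor m/2\rfloor$, then $n\rho/2\le c(m,r,k)\le2kn-1$, where $n=m-2r-1$.

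(iii) If $r<\lfloor m/3\rfloor$ and $k\ge2$, then $c(m,r,k)=\infty$.

**Proof.** Part (i) and the upper bound in (ii) follow from Theorem 5.1. For the remaining assertions we use problems with $Y=\mathbb R^k$, $Z=\{0\}$, $G\equiv\{0\}$, $F=\{f\}$, $x_0=0$ and $y_0=0$. By Proposition 4.1, the rule at $u$ then means that $\lambda\le0$ on $\Gamma(u)$.

*Lower bound in (ii).* We may assume that $\rho\ge1$. Put $a=\lfloor k/2\rfloor$. The real $a\times a$ matrices of rank less than $\rho$ form an algebraic cone of codimension $(a-\rho+1)^2\ge k$. A generic $k$-dimensional space of matrices therefore meets this cone only at zero. Let $T_1,\dots,T_k$ be a basis of such a space, and put
$$X=E=L=\mathbb R^a\times\mathbb R^a,\qquad f(x',x'')=\big(\langle x',T_ix''\rangle\big)_{i=1}^k.$$

All values of $f$ are attained with $|x'|=1$. Hence its range is a semialgebraic cone of dimension at most $2a-1<k$, and is nowhere dense. Choose a closed pointed convex cone $S$ whose interior is nonempty and misses this range. Then $0$ is a weak maximal solution.

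Take all $\bar u_j=0$. Suppose that $\lambda\ne0$ satisfies the rule on $J(\Pi)$, and let $c=\operatorname{codim}\Pi$. For $0\le l<n$, consider the polynomials in $\Pi$ that have zero $x''$-component and are divisible by $t^{r+1+l}$. Let $X'_l\subset\mathbb R^a$ be the space of their coefficients of $t^{r+1+l}$. Define $X''_l$ in the same way, with the two components exchanged.

The elements of $\Pi$ with zero $x''$-component form a subspace of codimension at most $c$ in $(\mathbb R^a)^n$. Filtering this subspace by the order of vanishing, and doing the same for the other component, gives
$$\sum_l\operatorname{codim}X'_l\le c,\qquad\sum_l\operatorname{codim}X''_l\le c.$$

Let $x'\in X'_l$ and $x''\in X''_{n-1-l}$, and add the two corresponding polynomials. Since $(r+1+l)+(r+n-l)=m$, the value of $f$ along the resulting arc is $h^mf(x',x'')+o(h^m)$. Hence $\lambda f(x',x'')\le0$. Replacing $x'$ by $-x'$ gives equality.

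Thus the bilinear form of $\sum_i\lambda_iT_i$ vanishes on $X'_l\times X''_{n-1-l}$. Its rank is at least $\rho$, so
$$\rho\le\operatorname{codim}X'_l+\operatorname{codim}X''_{n-1-l}.$$
Summing over $l$ gives $n\rho\le2c$.

*Proof of (iii).* Put $\sigma=\lfloor m/3\rfloor\ge1$, and let
$$X=\mathbb R\times\ell^2,\qquad E=\mathbb R_+\times\ell^2,\qquad L=\{0\}\times\ell^2,\qquad S=\mathbb R^k_+.$$
Define
$$f_1(\tau,a)=\tau^{m-2\sigma}\big(\tau^{2\sigma}-\|a\|^2\big),\qquad f_2=\dots=f_k=\tau^{m-3\sigma}\Big(\sum_ia_i^3-\tau^{3\sigma}\Big).$$
If $f_1>0$ at a point of $E$, then $\tau>0$ and $\|a\|<\tau^\sigma$. It follows that $\sum_ia_i^3\le\|a\|^3<\tau^{3\sigma}$, and so $f_2<0$. Hence $0$ is a weak maximal solution.

Take $\bar u_1=(1,0)$ and $\bar u_j=0$ for $j>1$. Let $\Pi\subset L^n$ have finite codimension. Since $r<\sigma<s$, the coefficients of the arc $(h,h^\sigma a)$ form an element of $J(\Pi)$ for all $a$ in a subspace $N\subset\ell^2$ of finite codimension. Suppose that a Fritz John multiplier $\lambda$ satisfies the rule on $J(\Pi)$, and put $\lambda'=\lambda_2+\dots+\lambda_k$. Evaluating $f$ along these arcs gives
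$$\lambda_1(1-\|a\|^2)+\lambda'\Big(\sum_ia_i^3-1\Big)\le0\quad\text{for all }a\in N.$$

Taking $a=0$ gives $\lambda_1\le\lambda'$. The orthogonal complement of $N$ is finite dimensional, so the distance from the $i^{th}$ unit vector to $N$ tends to zero. Hence some $a\in N$ satisfies $\sum_ia_i^3>0$. Large multiples of this $a$ give $\lambda'\le0$. Since $\lambda\ge0$, we obtain $\lambda=0$, a contradiction. $\square$

**Remark 6.1.** For $k=4$ we have $\rho=1$, so $\lfloor m/2\rfloor$ cannot be lowered in Theorem 5.2 for any $m\ge2$. Part (iii) shows that $\lfloor m/3\rfloor$ cannot be lowered in Theorem 5.1 for any $m\ge3$. As $k\to\infty$, part (ii) places $c(m,r,k)$ between $(\frac14-o(1))kn$ and $2kn$, uniformly in $m$ and $r$. The exact constant remains open.
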